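# Tight Lyapunov analysis for first-order methods in the optimal dimension and without Slater's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upadhyaya, Banert, Taylor, and Giselsson gave a semidefinite program that decides whether a fixed-parameter first-order method admits a quadratic Lyapunov inequality. For a method with $n$ states and $m$ convex components, their necessity proof assumes a Slater condition and a space of dimension at least $n+3m-1$. We consider the same methods, namely causal ones with the fixed-point encoding property. We remove the Slater condition by restricting one matrix inequality to an explicit subspace, which leaves the program unchanged for minimal representations. We also lower the required dimension to
$$d(m)=\Big\lfloor \tfrac12\big(\sqrt{32m+9}-1\big)\Big\rfloor ,$$
independently of $n$. As a bound valid for all such methods, this is optimal for every $m$: we construct a method that has a quadratic Lyapunov inequality in each dimension below $d(m)$ although the program is infeasible.

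**Keywords.** Performance estimation, first-order methods, Lyapunov functions, semidefinite programming, strong duality, low-rank solutions

## 1 Introduction

Many convergence proofs for first-order methods rest on a quadratic function of the iterates that decreases at each step. Upadhyaya, Banert, Taylor, and Giselsson [17] turned the search for such a function into a small semidefinite program. Their work combines performance estimation [3, 14] with the state-space description of algorithms in [8], and extends [15] to splitting methods. It is also the basis of the AutoLyap software [18].

A feasible point of the program always gives a Lyapunov inequality. The converse, which makes the analysis tight, is proved in [17] under two assumptions. The space must be large enough to realize every Gram matrix of the $n+3m-1$ vectors involved in one step, and some positive definite Gram matrix must satisfy the interpolation inequalities. This paper determines how much of these assumptions is needed.

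We show that the Slater condition fails exactly when the method repeats an oracle call identically. The original program can then give the wrong answer, and a single congruence repairs it. The resulting program is exact whenever the dimension is at least $d(m)\approx\sqrt{8m}$. Thus dimensions two, three, and four suffice for one, two, and three components, however many states the method has. Most of the work goes into proving that $d(m)$ cannot be lowered for any $m$. A single quadratic inequality that holds only in low dimension would not prove this, since the Lyapunov function may be chosen freely. We therefore construct a method for which all candidates fail simultaneously in high dimension.

Strong duality in performance estimation is known in several special settings: gradient methods for one function [14, Theorem 6], [5, Appendix B], and one step of certain splitting methods [13]. Our congruence is an explicit facial reduction in the sense of [2]. The upper bound on the dimension uses the rank argument of Barvinok and Pataki [1, 10], which has also been applied to exactness questions in robust control [16]. Closest to our lower bound is the work of Kharitenko [6]. For one scalar nonlinearity, he shows that Zames–Falb multipliers are conservative, both on two time steps and as a stability test, whereas the test is exact when the dimension is unrestricted [7]. Rotating trajectories serve as worst cases for particular momentum methods in [4, 9, 11], and we borrow that idea. We are not aware of an earlier determination of the dimension at which the test of [17] becomes exact.

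Section 2 recalls the problem class and the algorithms, Section 3 the interpolation conditions, and Section 4 the Lyapunov inequalities. The results are stated in Section 5 and illustrated in Section 6. Sections 7 and 8 contain the two longer proofs, and Section 9 concludes.

### 1.1 Preliminaries

Let $\mathcal H\neq\{0\}$ be a real Hilbert space. We write $[\![i,j]\!]=\{i,\dots,j\}$, and $\mathbb S^n$ and $\mathbb S^n_+$ for the symmetric and the positive semidefinite matrices. A real matrix $M$ acts on tuples of vectors in $\mathcal H$ as $M\otimes\mathrm{Id}$, and we omit the factor $\mathrm{Id}$. For $z\in\mathcal H^n$, the matrix of inner products of its entries is $\operatorname{Gram}(z)$, and
$$\mathcal Q(M,z)=\langle z,Mz\rangle=\operatorname{tr}(M\operatorname{Gram}(z)).$$
For $0\le\sigma<\beta\le\infty$, the class $\mathcal F_{\sigma,\beta}$ consists of the proper, lower semicontinuous, $\sigma$-strongly convex functions on $\mathcal H$ that are $\beta$-smooth if $\beta<\infty$.

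## 2 Problem class and algorithm representation

The setting is that of [17]. The problem is to find $y\in\mathcal H$ with $0\in\sum_{l=1}^m\partial f_l(y)$, where $f_l\in\mathcal F_{\sigma_l,\beta_l}$ and a solution exists. The algorithm starts from any $x_0\in\mathcal H^n$ and iterates
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\qquad u_k^{(l)}\in\partial f_l(y_k^{(l)}),\qquad F_k^{(l)}=f_l(y_k^{(l)}).\tag{1}$$
We write $\xi_k=(x_k,u_k,y_k,F_k)$. A *fixed point* $\xi_\star$ is a constant solution of (1). Let $N=\begin{bmatrix}I\\-\mathbf 1^\top\end{bmatrix}\in\mathbb R^{m\times(m-1)}$, where blocks involving $N$ are dropped if $m=1$. The next two assumptions hold throughout.

**Assumption 1** (Fixed-point encoding).
$$\operatorname{ran}\begin{bmatrix}BN&0\\DN&-\mathbf 1\end{bmatrix}\subseteq\operatorname{ran}\begin{bmatrix}I-A\\-C\end{bmatrix},\qquad \operatorname{null}\begin{bmatrix}I-A&-B\end{bmatrix}\subseteq\operatorname{null}\begin{bmatrix}N^\top C&N^\top D\\0&\mathbf 1^\top\end{bmatrix}.$$

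The second inclusion says that $x=Ax+Bu$ forces the entries of $Cx+Du$ to agree and those of $u$ to sum to zero. In particular, $u_\star=N\hat u_\star$, where $\hat u_\star$ lists the first $m-1$ entries of $u_\star$. The first inclusion says that every such pair $(y_\star,u_\star)$ has a state $x_\star$ solving the two linear fixed-point equations. In particular,
$$A\bar x=\bar x\quad\text{and}\quad C\bar x=\mathbf 1\qquad\text{for some }\bar x\in\mathbb R^n.\tag{2}$$

**Assumption 2** (Causality). The matrix $D$ is lower triangular with nonpositive diagonal, and $D_{ll}<0$ whenever $\beta_l=\infty$.

We call $v_k^{(l)}=y_k^{(l)}-D_{ll}u_k^{(l)}$ the *input* of evaluation $(k,l)$ and $u_k^{(l)}$ its *output*. The input is a linear combination of the entries of $x_k$ and of the $u_k^{(j)}$ with $j<l$. Given $f_l$, it determines $y_k^{(l)}$ and $u_k^{(l)}$ uniquely, through a proximal or a gradient evaluation.

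## 3 Interpolation conditions

We use the following result [14, Theorem 4], [17, Section 3]. Finitely many triples $(y_i,u_i,F_i)$ satisfy $u_i\in\partial f(y_i)$ and $F_i=f(y_i)$ for some $f\in\mathcal F_{\sigma,\beta}$ if and only if, for all $i\ne j$,
$$F_j-F_i+\langle u_j,y_i-y_j\rangle+\frac\sigma2\|y_i-y_j\|^2+\frac{\|u_i-u_j-\sigma(y_i-y_j)\|^2}{2(\beta-\sigma)}\le0.\tag{3}$$
The last term is zero if $\beta=\infty$.

A *$K$-window* consists of iterates $\xi_0,\dots,\xi_{K-1}$ and a fixed point $\xi_\star$, all for the same functions. Put
$$\zeta=(x_0-x_\star,u_0,\dots,u_{K-1},\hat u_\star),\qquad \chi=(F_0-F_\star,\dots,F_{K-1}-F_\star).$$
By (1), the vectors $x_k-x_\star$, $y_k-y_\star$, $u_k$, and $u_\star$ are fixed linear combinations of the entries of $\zeta$. Inequality (3) for component $l$ and distinct $i,j\in\{0,\dots,K-1,\star\}$ therefore takes the form
$$\mathbf a_{(l,i,j)}^\top\chi+\mathcal Q(\mathbf M_{(l,i,j)},\zeta)\le0,\tag{4}$$
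which defines $\mathbf a_{(l,i,j)}$ and the symmetric matrix $\mathbf M_{(l,i,j)}$. There are $mK(K+1)$ such inequalities.

We now remove duplicate evaluations. Go through the pairs $(k,l)$ in lexicographic order, and write $v_k^{(l)}-v_\star^{(l)}$ as a formal linear combination of the entries of $\zeta$, using the identifications made so far. If it equals the combination for $v_j^{(l)}-v_\star^{(l)}$ with some $j<k$, call $(k,l)$ *repeated*, and identify $u_k^{(l)}$ with $u_j^{(l)}$ for the least such $j$.

Let $\zeta'\in\mathcal H^\nu$ be $\zeta$ with the repeated outputs deleted. Equal inputs give equal outputs, so every window satisfies
$$\zeta=\Pi\zeta',$$
where the zero-one matrix $\Pi$ restores the deleted entries. It depends only on $(A,B,C,D)$ and $K$. Define
$$\mathcal K=\big\{(G,\chi)\in\mathbb S_+^\nu\times\mathbb R^{Km}:\ \mathbf a_{(l,i,j)}^\top\chi+\operatorname{tr}(\Pi^\top\mathbf M_{(l,i,j)}\Pi G)\le0\ \text{ for all }l,i,j\big\}.$$

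**Lemma 1.** *A pair $(G,\chi)$ equals $(\operatorname{Gram}(\zeta'),\chi)$ for some $K$-window over $\mathcal H$ if and only if $(G,\chi)\in\mathcal K$ and $\operatorname{rank}G\le\dim\mathcal H$.*

*Proof.* Necessity follows from (4). For sufficiency, choose $\zeta'$ with Gram matrix $G$ and put $\zeta=\Pi\zeta'$, $y_\star=0$, and $F_\star=0$. Assumption 1 supplies $x_\star$, and the linear equations in (1) define the $x_k$ and $y_k$. By (4), the data of each component are interpolated by a function in its class. These functions generate the required window. ∎

## 4 Lyapunov inequalities

For $Q\in\mathbb S^{n+2m}$ and $q\in\mathbb R^m$, let
$$E_{Q,q}(\xi,\xi_\star)=\mathcal Q\big(Q,(x-x_\star,u,u_\star)\big)+q^\top(F-F_\star).$$
The user specifies $\rho\in[0,1]$ and $(P,p,T,t)$. As in [17], the lower bounds $E_{P,p}$ and $E_{T,t}$ are assumed to be nonnegative on all 1-windows.

**Definition 1.** The functions $V=E_{Q,q}$ and $R=E_{S,s}$ form a *$(P,p,T,t,\rho)$-quadratic Lyapunov inequality over $\mathcal H$* if every 2-window over $\mathcal H$ satisfies

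- **C1.** $V(\xi_1,\xi_\star)\le\rho V(\xi_0,\xi_\star)-R(\xi_0,\xi_\star)$,
- **C2.** $V(\xi_0,\xi_\star)\ge E_{P,p}(\xi_0,\xi_\star)$,
- **C3.** $R(\xi_0,\xi_\star)\ge E_{T,t}(\xi_0,\xi_\star)$.

For $\rho<1$, this gives linear convergence of $E_{P,p}(\xi_k,\xi_\star)$ to zero. For $\rho=1$, it gives summability of $E_{T,t}(\xi_k,\xi_\star)$.

## 5 Main results

Let $\mathcal C_K$ be the set of pairs $(W,c)$, with $W$ symmetric, for which there are $\lambda_{(l,i,j)}\ge0$ such that
$$\Pi^\top\Big(W+\sum\lambda_{(l,i,j)}\mathbf M_{(l,i,j)}\Big)\Pi\succeq0,\qquad c+\sum\lambda_{(l,i,j)}\mathbf a_{(l,i,j)}=0.\tag{5}$$
Let $d_K(m)$ be the largest integer $d$ with $d(d+1)/2\le K^2m+1$, so that $d_2(m)=d(m)$. The first result is proved in Section 7. It allows windows of any length, such as those used for Lyapunov functions with history in [18].

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. If $(W,c)\in\mathcal C_K$, then $\mathcal Q(W,\zeta)+c^\top\chi\ge0$ on all $K$-windows over $\mathcal H$. The converse holds if $\dim\mathcal H\ge d_K(m)$.*

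For $K=2$, define $\Sigma_0$ and $\Sigma_1$ by $\Sigma_k\zeta=(x_k-x_\star,u_k,u_\star)$. Let $\Sigma$ be the analogue of $\Sigma_0$ for $K=1$. Consider the following semidefinite program in $(Q,q,S,s)$ and three families of multipliers:
$$\begin{aligned}
\big(\Sigma_0^\top(\rho Q-S)\Sigma_0-\Sigma_1^\top Q\Sigma_1,\ (\rho q-s,-q)\big)&\in\mathcal C_2,\\
\big(\Sigma^\top(Q-P)\Sigma,\ q-p\big)&\in\mathcal C_1,\\
\big(\Sigma^\top(S-T)\Sigma,\ s-t\big)&\in\mathcal C_1.
\end{aligned}\tag{6}$$
Up to zero rows and columns, this is the program of [17], except for the matrix $\Pi$ in the first constraint.

**Theorem 2** (Main result). *Suppose that Assumptions 1 and 2 hold, and let $(P,p,T,t,\rho)$ be as in Section 4. Every solution of (6) gives a $(P,p,T,t,\rho)$-quadratic Lyapunov inequality over $\mathcal H$. If $\dim\mathcal H\ge d(m)$, then the parameters of every such inequality solve (6). In that case, an inequality exists if and only if (6) is feasible.*

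*Proof.* Apply Theorem 1 to C1 with $K=2$, and to C2 and C3 with $K=1$. Here we use that every 1-window extends to a 2-window and that $d_1(m)\le d_2(m)$. ∎

The next result tells when $\Pi$ is needed. We write $C_l$ for row $l$ of $C$.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, and let $K=2$. The following are equivalent:*

1. *The Slater condition holds: (4) is satisfied by some $\chi$ and some positive definite Gram matrix of order $n+3m-1$.*
2. *$\Pi=I$.*
3. *No $l$ satisfies both $C_l\begin{bmatrix}I-A&-B\end{bmatrix}=0$ and $D_{lj}=0$ for all $j<l$.*

*All three hold if $\operatorname{rank}\begin{bmatrix}I-A&-B\end{bmatrix}=n$.*

*Proof.* Under 1, the construction in Lemma 1, applied directly to $\zeta$, gives a window over $\mathbb R^{n+3m-1}$ in which the entries of $\zeta$ are linearly independent. This gives 2. The converse is Lemma 3 below. Next,
$$v_1^{(l)}-v_0^{(l)}=C_l\big((A-I)(x_0-x_\star)+B(u_0-u_\star)\big)+\sum_{j<l}D_{lj}\big(u_1^{(j)}-u_0^{(j)}\big).$$
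A first repeated evaluation exists exactly when this expression vanishes formally for some $l$. Hence 2 and 3 are equivalent. The last claim follows because $C_l\ne0$ by (2). ∎

The rank condition holds for every minimal representation [17, Remark 1]. Our final result, proved in Section 8, shows that the dimension in Theorem 2 is optimal.

**Theorem 3** (Optimality of the dimension). *For every $m\ge1$, there are $\varepsilon>0$, $\rho\in\,]0,1[$, and an algorithm (1) for the classes $(\sigma_l,\beta_l)=(1,1+\varepsilon)$ with the following properties. It satisfies Assumptions 1 and 2 and the Slater condition. For $E_{P,p}=\|x-x_\star\|^2$ and $(T,t)=(0,0)$,*

1. *a $(P,p,T,t,\rho)$-quadratic Lyapunov inequality exists whenever $\dim\mathcal H<d(m)$;*
2. *program (6) is infeasible.*

*If $m\ge2$, then (6) remains infeasible when $\rho$ is replaced by any number in $[0,1[$.*

## 6 Examples

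### 6.1 Standard splitting methods

In the usual representations of the following methods, with nonzero step sizes and relaxation parameters, $B$ has full row rank. By Proposition 1 and Theorem 2, the unmodified program of [17] is exact from dimension $d(m)$ on.

| Method | $(n,m)$ | $n+3m-1$ | $d(m)$ |
|---|---|---|---|
| Douglas–Rachford | $(1,2)$ | 6 | 3 |
| Chambolle–Pock, identity operator | $(2,2)$ | 7 | 3 |
| Davis–Yin | $(1,3)$ | 9 | 4 |

### 6.2 A method for which $\Pi$ is needed

Let $m=1$, $\beta_1<\infty$, and
$$A=\operatorname{diag}(1,1,-1),\qquad B=(0,-1,2)^\top,\qquad C=(1,0,0),\qquad D=0.$$
Both assumptions hold, $u_1=u_0$, and $x_\star^{(3)}=0$. Take $\rho=1$, $(T,t)=(0,0)$, and $E_{P,p}=\|x^{(3)}-u\|^2$. Since $x_1^{(3)}-u_1=-(x_0^{(3)}-u_0)$, the choice $V=E_{P,p}$ and $R=0$ satisfies C1–C3.

Suppose that (6) were feasible with $I$ in place of $\Pi$. Order the variables as $(x^{(1)},x^{(2)},x^{(3)},u_0,u_1)$, and let $X\succeq0$ be the matrix in the first constraint. The third row of each $\mathbf M_{(1,i,j)}$ is zero, so $Q_{33}\ge1$, $S_{33}\ge0$, and $X_{33}=-S_{33}$. Hence $S_{33}=0$. Semidefiniteness then forces $S_{32}=S_{34}=0$ and makes the third row of $X$ vanish. But
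$$X_{32}=2Q_{23},\qquad X_{35}=Q_{34},\qquad X_{34}=Q_{34}-Q_{23}+2Q_{33}.$$
This gives $Q_{33}=0$, a contradiction.

## 7 Proof of Theorem 1

**Lemma 2.** *Every element of $\mathcal K$ is a finite sum of elements $(G,\chi)\in\mathcal K$ with $\operatorname{rank}G\le d_K(m)$.*

*Proof.* If $(0,\chi)\in\mathcal K$, the inequalities indexed by $(l,k,\star)$ and $(l,\star,k)$ give $\chi=0$. The closed convex cone $\mathcal K$ is therefore pointed, and so it is generated by its extreme rays [12, Theorem 18.5].

Let $(G,\chi)$ span an extreme ray, and let $d=\operatorname{rank}G$. The pairs $(G',\chi')$ with $G'$ symmetric and $\operatorname{ran}G'\subseteq\operatorname{ran}G$ form a space of dimension $d(d+1)/2+Km$. Those on which all $mK(K+1)$ constraint functions vanish form a subspace of dimension at least $d(d+1)/2-K^2m$. For each pair in this subspace, $(G,\chi)\pm\tau(G',\chi')\in\mathcal K$ for small $\tau$. By extremality, the subspace has dimension at most one. ∎

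**Lemma 3.** *The cone $\mathcal K$ contains a pair with $G\succ0$.*

*Proof.* We construct a window over $\mathbb R^\nu$ in which the entries of $\zeta'$ are linearly independent. Choose the entries of $x_0-x_\star$ and $\hat u_\star$ linearly independent, set $y_\star=0$, and take $x_\star$ from Assumption 1.

Call $f_l$ *regular* if it is $C^2$, satisfies $\nabla f_l(0)=u_\star^{(l)}$, and has all its Hessian eigenvalues in one compact subinterval of $]\sigma_l,\beta_l[$. Start with regular quadratics. We treat the nonrepeated evaluations in order, keeping the functions regular and the entries of $\zeta'$ produced so far independent.

Let $(k,l)$ be the next such evaluation, with input $v$ and point $y=y_k^{(l)}$. For $j<k$, the difference $v-v_j^{(l)}$ is a nontrivial combination of the earlier entries, since $(k,l)$ is not repeated. The combination $v-v_\star^{(l)}$ is nontrivial too: by (2), it takes the value $1$ when we substitute $\bar x$ for $x_0-x_\star$ and zero for all other entries. By independence, all these differences are nonzero. Since $v=y-D_{ll}\nabla f_l(y)$, the point $y$ differs from $0$ and from every $y_j^{(l)}$ with $j<k$.

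Choose a vector $e$ outside the span of the earlier entries. Let $b$ be a smooth, compactly supported function that equals one near $y$ and vanishes near $0$ and the earlier points $y_j^{(l)}$. Put
$$y_\tau=y+\tau D_{ll}e,\qquad p_\tau=\nabla f_l(y)+\tau e-\nabla f_l(y_\tau),$$
and replace $f_l$ by $f_l+b(\cdot)\langle p_\tau,\cdot\rangle$. As $p_\tau\to0$ when $\tau\to0$, the new function is regular for small $\tau$. The fixed point and the earlier evaluations are unchanged.

For small $\tau$, the new gradient at $y_\tau$ is $u_\tau=\nabla f_l(y)+\tau e$, where $f_l$ still denotes the old function. Since $y_\tau-D_{ll}u_\tau=v$, the new output is $u_\tau$. It lies in the span of the earlier entries for at most one $\tau$, so the induction continues. ∎

*Proof of Theorem 1.* If (5) holds, then (4) and $\zeta=\Pi\zeta'$ give
$$\mathcal Q(W,\zeta)+c^\top\chi\ \ge\ \mathcal Q\Big(\Pi^\top\big(W+\textstyle\sum\lambda_{(l,i,j)}\mathbf M_{(l,i,j)}\big)\Pi,\ \zeta'\Big)\ \ge\ 0 .$$

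Conversely, suppose that the inequality holds on all windows over a space of dimension at least $d_K(m)$. By Lemmas 1 and 2, the minimum of $\operatorname{tr}(\Pi^\top W\Pi G)+c^\top\chi$ over $\mathcal K$ is zero.

A convex program with finite value and affine constraints has a Lagrange multiplier if some feasible point lies in the relative interior of its domain [12, Theorem 28.2]. Here the domain is $\mathbb S^\nu_+\times\mathbb R^{Km}$, and Lemma 3 provides the point. Hence, for some $\lambda\ge0$, the Lagrangian is nonnegative on the whole domain. This is (5). ∎

## 8 Proof of Theorem 3

We first reduce the theorem to the existence of a finite configuration of vectors. We then construct such a configuration for every $m$.

### 8.1 From configurations to algorithms

Consider triples $(y_i,g_i,h_i)$ for $i\in\{0,1,\star\}$, with the $\star$-triple equal to zero. Put
$$a_i=y_i-g_i,\qquad \varphi_i=h_i-\tfrac12\|g_i\|^2,\qquad \psi_i=\langle a_i,g_i\rangle-\varphi_i.$$
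By (3), the triples are $\mathcal F_{0,1}$-interpolable exactly when the six *slacks*
$$s_{ij}=h_i-h_j-\langle g_j,y_i-y_j\rangle-\tfrac12\|g_i-g_j\|^2=\varphi_i+\psi_j-\langle a_i,g_j\rangle\qquad(i\neq j)\tag{7}$$
are nonnegative. In particular, $s_{i\star}=\varphi_i$ and $s_{\star i}=\psi_i$. Nonnegativity of these two implies
$$\|g_i\|\le\|y_i\|,\qquad 0\le h_i\le\tfrac12\|y_i\|^2.\tag{8}$$

Fix an orthogonal matrix $U\in\mathbb R^{r\times r}$, a number $\rho_0\in\,]0,1]$, and vectors $\alpha_l,\gamma_l\in\mathbb R^r$ for $l\in[\![1,m]\!]$. Let $\Lambda=\sqrt{\rho_0}\,U^\top$. Given $z\in\mathcal H^r$ with Gram matrix $Z$, assign to component $l$ the vectors $a_i=\alpha_l^\top\Lambda^iz$ and $g_i=\gamma_l^\top\Lambda^iz$ for $i=0,1$. Then
$$\langle a_i,g_j\rangle=\pi^l_{ij}(Z):=\rho_0^{(i+j)/2}(U^i\alpha_l)^\top Z\,U^j\gamma_l .$$
The $6m$ slacks thus become linear functions of $(Z,\varphi_0,\varphi_1)\in\mathbb S^r\times\mathbb R^m\times\mathbb R^m$.

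**Definition 2.** These data, together with $\hat\varphi\in\mathbb R^m$, form a *$d$-obstruction* if $I-\Lambda$ is invertible and the following hold.

- **O1.** All slacks are nonnegative at $(I,\hat\varphi,\rho_0\hat\varphi)$. Those that vanish there, called *active*, include $\psi_0$ and $\psi_1$ of every component.
- **O2.** At any point of the subspace $\mathcal T=\{(Z,\varphi,\rho_0\varphi):UZ=ZU\}$ where all active slacks are nonnegative, they all vanish.
- **O3.** There is $W\in\mathbb S^r$ such that $\operatorname{tr}\big(W(U^\top ZU-Z)\big)<0$ at every point $(Z,\varphi_0,\varphi_1)$ where $0\ne Z\succeq0$, $\operatorname{rank}Z\le d$, all slacks are nonnegative, and the active ones vanish.

**Proposition 2.** *Given a $d$-obstruction, there are $\varepsilon>0$ and an algorithm for $(\sigma_l,\beta_l)=(1,1+\varepsilon)$ that satisfies Assumptions 1 and 2 and the Slater condition. With the lower bounds of Theorem 3, it has a quadratic Lyapunov inequality for some $\rho\in\,]0,\rho_0[$ in all dimensions up to $d$, and it has none over $\mathbb R^r$ for any $\rho<\rho_0$.*

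*Proof.* **Step 1: a strict inequality in dimension $d$.** Stiemke's lemma states that a subspace meeting the nonnegative orthant only at zero is orthogonal to a vector with positive entries. By O2, some combination $\mathcal L$ of all the active slacks, with positive weights, therefore vanishes on $\mathcal T$.

Let $Y$ and $\Gamma$ have rows $(\alpha_l+\gamma_l)^\top$ and $\gamma_l^\top$. Evaluate the slacks on the more general data
$$y_i=Y\Lambda^iz,\qquad g_i=\Gamma\Lambda^iz+\delta_i,\qquad h_i\in\mathbb R^m\qquad(i=0,1),\tag{9}$$
where $\delta_i\in\mathcal H^m$. Since $\Lambda$ is invertible, the first expression in (7) gives
$$\mathcal L=\mathcal L_0(Z,h_0,h_1)+\langle J_0z,\delta_0\rangle+\langle J_1\Lambda z,\delta_1\rangle-\Theta(\delta_0,\delta_1)$$
for a linear function $\mathcal L_0$, matrices $J_0,J_1$, and a quadratic form $\Theta$. An active slack $s_{ij}$ of component $l$ contributes a positive multiple of $\|\delta_i^{(l)}-\delta_j^{(l)}\|^2$ to $\Theta$, where $\delta_\star=0$. By O1, $\Theta$ is positive definite.

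If $U^\top ZU=Z$, $h_1=\rho_0h_0$, and $\delta_0=\delta_1=0$, then $\varphi_1=\rho_0\varphi_0$, so $\mathcal L_0=0$. Consequently, $\mathcal L_0$ factors through the linear map $(Z,h_0,h_1)\mapsto(\Lambda Z\Lambda^\top-\rho_0Z,\ h_1-\rho_0h_0)$. That is,
$$\mathcal L_0=\ell(\Lambda z,h_1)-\rho_0\ell(z,h_0)$$
for a function $\ell(z,h)$ that is linear in $(\operatorname{Gram}(z),h)$. For $\kappa>0$, set
$$\Xi(z,\delta,h)=\kappa\mathcal Q(W,z)-\ell(z,h)-\langle J_1z,\delta\rangle,\qquad J=-\tfrac12\Lambda^{-\top}(J_0+\rho_0J_1)^\top .$$
With an additional variable $\eta\in\mathcal H^m$, substitution gives
$$\begin{aligned}
\Phi&:=2\langle\Lambda z,J\delta_0\rangle+\Xi(\Lambda z,\delta_1,h_1)-\rho_0\Xi(z,\delta_0,h_0)-\rho_0\|\eta\|^2\\
&\phantom{:}=-\mathcal L-\Theta-\rho_0\|\eta\|^2+\kappa\rho_0\operatorname{tr}\big(W(U^\top ZU-Z)\big).
\end{aligned}\tag{10}$$

Let $\mathcal D$ be the set of all $(z,\eta,\delta_0,\delta_1,h_0,h_1)$ over $\mathbb R^d$ such that $\|z\|^2+\|\eta\|^2=1$ and all slacks of (9) are nonnegative. It is compact by (8). On $\mathcal D$, the first three terms in the second line of (10) are nonpositive. Where all three vanish, the trace is negative by O3. By compactness, we can fix $\kappa>0$ and $c>0$ such that $\Phi\le-2c$ on $\mathcal D$.

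**Step 2: the algorithm.** Let $\Omega=(I-\Lambda)^{-1}J$. With state $x=(z,w)\in\mathcal H^r\times\mathcal H^m$ and $u^{(l)}=\nabla f_l(y^{(l)})$, define
$$y=Y(z-\Omega w)-\tfrac1m\mathbf 1\mathbf 1^\top w,\qquad w_+=u-y-\varepsilon\Gamma(z-\Omega w),\qquad z_+=\Lambda z+Jw_+ .\tag{11}$$
This has the form (1) with $D=0$, so Assumption 2 holds.

If $(z_+,w_+)=(z,w)$, then $z=\Omega w$, $y=-\frac1m\mathbf 1\mathbf 1^\top w$, and $u=w+y$. Thus the entries of $y$ agree and those of $u$ sum to zero. Conversely, every such pair $(y,u)$ is obtained from $w=u-y$ and $z=\Omega w$. Hence Assumption 1 holds.

The map $(z,w,u)\mapsto(z_+-z,w_+-w)$ is onto, since choosing $u$ so that $w_+=0$ gives the value $((\Lambda-I)z,-w)$. The Slater condition follows from Proposition 1.

**Step 3: a Lyapunov function in dimension $d$.** Let a tilde denote the deviation from a fixed point, and put
$$g=\frac{\tilde u-\tilde y}{\varepsilon},\qquad h^{(l)}=\frac{\tilde F^{(l)}-\langle u_\star^{(l)},\tilde y^{(l)}\rangle-\frac12\|\tilde y^{(l)}\|^2}{\varepsilon},\qquad \delta=g-\Gamma(\tilde z-\Omega\tilde w).$$
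The triples $(\tilde y^{(l)},g^{(l)},h^{(l)})$ are samples of a function in $\mathcal F_{0,1}$ whose value and gradient vanish at zero. Their slacks are therefore nonnegative. From (11),
$$\tilde y=Y(\tilde z-\Omega\tilde w)-\tfrac1m\mathbf 1\mathbf 1^\top\tilde w,\qquad \tilde w_+=\varepsilon\delta,\qquad \tilde z_+=\Lambda\tilde z+\varepsilon J\delta.\tag{12}$$
The function
$$V=\|\tilde z\|^2+\|\tilde w\|^2+\varepsilon\,\Xi(\tilde z,\delta,h)$$
is of the form $E_{Q,q}$. By (8), $|\Xi|$ is bounded by a constant times $\|\tilde x\|^2$, uniformly in $\varepsilon$. So $\frac12\|\tilde x\|^2\le V\le2\|\tilde x\|^2$ for small $\varepsilon$. With $\eta=\tilde w/\sqrt\varepsilon$, we have
$$\begin{aligned}
\frac{V_+-\rho_0V}{\varepsilon}={}&2\langle\Lambda\tilde z,J\delta\rangle+\Xi(\tilde z_+,\delta_+,h_+)-\rho_0\Xi(\tilde z,\delta,h)-\rho_0\|\eta\|^2\\
&+\varepsilon\big(\|J\delta\|^2+\|\delta\|^2\big).
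\end{aligned}\tag{13}$$

We claim that, for all small $\varepsilon$, this is at most $-c(\|\tilde z\|^2+\|\eta\|^2)$ on every 2-window over $\mathbb R^d$. Otherwise, there are violating data along a sequence $\varepsilon\to0$. They have $(\tilde z,\eta)\ne0$, because (8) and (12) make every term vanish when $(\tilde z,\eta)=0$. By homogeneity, we may normalize them so that $\|\tilde z\|^2+\|\eta\|^2=1$.

By (8) and (12), the tuples $(\tilde z,\eta,\delta,\delta_+,h,h_+)$ are then bounded, and $\tilde w$, $\tilde w_+$, and $\tilde z_+-\Lambda\tilde z$ tend to zero. Any limit point has the form (9) with nonnegative slacks, so it lies in $\mathcal D$. By (13), it satisfies $\Phi\ge-c$, contradicting Step 1.

Fix a sufficiently small $\varepsilon\le1$. The claim gives
$$V_+\le\rho_0V-c\varepsilon\|\tilde x\|^2\le(\rho_0-c\varepsilon/2)V.$$
Hence $2V$ and $R=0$ satisfy C1–C3 over $\mathbb R^d$ with $\rho=\rho_0-c\varepsilon/2>0$. By Lemma 1, they also do so in smaller dimensions.

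**Step 4: no Lyapunov function over $\mathbb R^r$.** Let $z$ be an orthonormal basis of $\mathbb R^r$. Take the data (9) with $\delta_i=0$ and $h_i^{(l)}=\rho_0^i\hat\varphi_l+\frac12\|g_i^{(l)}\|^2$. By O1, these data and the zero triple are interpolated by functions $\hat f_l\in\mathcal F_{0,1}$.

For $f_l=\frac12\|\cdot\|^2+\varepsilon\hat f_l$, the origin is a fixed point, and (11) maps $x_0=(z,0)$ to $x_1=(\Lambda z,0)$. Moreover,
$$u_i=(Y+\varepsilon\Gamma)\Lambda^iz,\qquad \operatorname{Gram}(\Lambda z)=\rho_0I,\qquad F_1=\rho_0F_0.$$
Thus $E_{Q,q}(\xi_1,0)=\rho_0E_{Q,q}(\xi_0,0)$ for every $(Q,q)$. Since $x_0\ne0$, this is incompatible with C1–C3 for $\rho<\rho_0$. ∎

### 8.2 One and two components

**A 1-obstruction for $m=1$.** Take $r=2$, $\rho_0=\frac12$, $\hat\varphi=1$, and
$$U=\frac1{\sqrt2}\begin{bmatrix}-1&-1\\1&-1\end{bmatrix},\qquad \alpha_1=(1,0),\qquad\gamma_1=(1,-3).$$
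At $Z=I$, we have $(\pi_{00},\pi_{11},\pi_{01},\pi_{10})=(1,\frac12,1,-2)$. So O1 holds, with active slacks $\psi_0,\psi_1,s_{01}$. On $\mathcal T$, we have $Z=cI$, and these slacks equal $c-\varphi$, $\frac12(c-\varphi)$, and $-\frac12(c-\varphi)$. This gives O2.

For O3, let $Z=zz^\top$ with $0\neq z\in\mathbb R^2$. Vanishing of the active slacks gives $\pi_{00}=\pi_{01}$, that is, $z_1z_2=0$. It also gives
$$0\le\varphi_1=\pi_{11}=\tfrac12(z_2-z_1)(z_1+2z_2).$$
Hence $z_1=0$. With $W=\operatorname{diag}(0,1)$, the trace in O3 is $-z_2^2/2<0$.

**A 2-obstruction for $m=2$.** Take $r=4$, $\rho_0=1$, $\hat\varphi=0$, $U(z_1,z_2,z_3,z_4)=(-z_4,z_1,z_2,z_3)$, and
$$\alpha_1=(1,0,0,0),\quad\gamma_1=(0,0,1,0),\quad\alpha_2=(1,0,0,1),\quad\gamma_2=(1,-1,-1,-1).$$
All $\pi^l_{ij}(I)$ vanish except $\pi^2_{10}(I)=-2$. So O1 holds, and only $s_{10}$ of the second component is inactive.

On $\mathcal T$, we have $Z=c_0I+c_1(U+U^\top)$, and the first component has $s_{01}=c_1$ and $s_{10}=-c_1$. Nonnegativity forces $c_1=0$. Then $\psi_i=-\varphi_i$ for both components, and O2 follows.

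For O3, vanishing of the active slacks of the first component gives $Z_{13}=Z_{14}=Z_{23}=Z_{24}=0$. The equations $\pi^2_{00}=\pi^2_{01}=\pi^2_{11}=0$ then reduce to
$$Z_{12}=0,\qquad Z_{11}=Z_{22}=Z_{34}+Z_{44}.$$
If $Z_{11}>0$, the upper diagonal block has rank two and the lower one is nonzero. So $\operatorname{rank}Z\le2$ forces the upper block to vanish. With $W=\operatorname{diag}(0,0,1,2)$, the trace in O3 is $-Z_{33}-Z_{44}<0$.

### 8.3 Three or more components

Let $r=d(m)\ge4$ and $p=\lfloor r/2\rfloor$. By the definition of $d(m)$,
$$m\ge m_r:=\Big\lceil\tfrac14\big(\tfrac{r(r+1)}2-1\big)\Big\rceil.$$
Take $\rho_0=1$ and $\hat\varphi=0$. Let $U$ be real and orthogonal with distinct eigenvalues: nonreal numbers $\omega_{\pm1},\dots,\omega_{\pm p}$ with $\omega_{-i}=1/\omega_i$, and $\omega_0=-1$ if $r$ is odd. Our aim is to choose the vectors $\alpha_l,\gamma_l$ so that the $4m$ equations $\pi_{ij}^l(Z)=0$ determine $Z=I$ up to scale.

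We work first over $\mathbb C$, with orthogonality referring to the bilinear form $v^\top w$. Choose eigenvectors $e_i$ such that $e_i^\top e_j$ equals one if $j=-i$ and zero otherwise. For a complex symmetric matrix $Z$, write in this subsection
$$Z_{i,j}=e_i^\top Ze_j,\qquad\tau_i=Z_{i,-i}.$$
Thus $Z\in\mathbb CI$ exactly when all $\tau_i$ agree and all other $Z_{i,j}$ vanish.

A *test* $(e_i,v\mid e_j,w)$ is a quadruple such that $\operatorname{span}\{e_i,v\}$ is orthogonal to $\operatorname{span}\{e_j,w\}$. Its four equations are, in order,
$$e_i^\top Ze_j=0,\qquad e_i^\top Zw=0,\qquad v^\top Ze_j=0,\qquad v^\top Zw=0.$$

**Lemma 4.** *There are $m_r$ tests whose equations imply $Z\in\mathbb CI$.*

*Proof.* For $1\le i<j\le p$, the test $R_{ij}=(e_i,e_{-i}\mid e_j,e_{-j})$ makes the four entries $Z_{\pm i,\pm j}$ vanish.

*Case $r=4$.* Use
$$R_{12},\qquad(e_1,e_2\mid e_1,e_2),\qquad(e_{-1},\,e_1+e_{-2}\mid e_{-2},\,e_{-1}-e_2).$$
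The second test gives $Z_{1,1}=Z_{2,2}=0$. The third gives $Z_{-1,-1}=Z_{-2,-2}=0$ and $\tau_1=\tau_2$. Here $m_4=3$.

*Case $r=2p$ with $p\ge3$.* Let $b=\lceil(3p-1)/4\rceil$, so that $2\le b\le p-1$, and let $\mathcal B=[\![2,b+1]\!]$. Use all $R_{ij}$ except the $R_{1j}$ with $j\in\mathcal B$. For each of the $2b$ indices $k$ with $|k|\in\mathcal B$, add one test $(e_k,v\mid e_k,w)$ from the following table.

| Type | $v$ | $w$ | Indices | Resulting equation |
|---|---|---|---|---|
| (a) | $e_1+e_j$ | $e_{-1}-e_{-j}$ | $2\le j\le p$, $j\ne\lvert k\rvert$ | $\tau_1-\tau_j=0$ |
| (b) | $e_1+e_i$ | $e_{-1}-e_{-i}+e_i$ | $\lvert i\rvert>b+1$ | $\tau_1-\tau_i+Z_{i,i}=0$ |
| (c) | $e_i+e_j$ | $e_{-i}-e_{-j}+e_i$ | $i=\pm1$, any $j$ as in (a) | $\tau_1-\tau_j+Z_{i,i}=0$ |

In each row, the components of $v$ and $w$ along $e_1,e_{-1}$ are linearly independent. Their other components do not contribute to $e_k^\top Zv$ or $e_k^\top Zw$, by the tests $R_{ij}$ in use. The first three equations therefore give $Z_{k,k}=Z_{k,1}=Z_{k,-1}=0$. Hence $Z_{i,j}=0$ whenever $|i|\ne|j|$, and the fourth equation reduces to the last column.

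It remains to use (a) for every $j$, and (b) and (c) for every $i$. This requires
$$(p-1)+2(p-1-b)+2=3p-1-2b\le2b$$
tests. For $j\in\mathcal B$, assign (a) to the cyclic successor $k$ of $j$ in $\mathcal B$. The other required tests can be assigned to any remaining indices $k$, and unused indices receive any permitted test. Then $Z\in\mathbb CI$, and the number of tests is $\binom p2+b=m_r$.

*Case $r=2p+1$ with $p\ge2$.* Let $b=\lceil p/4\rceil$, so that $0\le p-2b\le2b$. Call $(1,2),\dots,(2b-1,2b)$ the *couples*. Use $R_{ij}$ whenever $(i,j)$ is not a couple. For each couple $(i,j)$, use
$$\begin{aligned}
&(e_i,\ e_0+c_i\mid e_i,\ e_j+c_i), &&(e_j,\ e_0+c_j\mid e_j,\ e_{-i}+c_j),\\
&(e_{-i},\ e_0+e_j\mid e_{-i},\ e_0-e_{-j}), &&(e_{-j},\ e_0+e_{-i}\mid e_{-j},\ e_0-e_i),
\end{aligned}\tag{14}$$
where $c_k=e_{-(2b+k)}$ if $2b+k\le p$ and $c_k=0$ otherwise. For each $k\in[\![2b+1,p]\!]$, use
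$$(e_k,\ e_{-k}+e_1\mid e_0,\ e_k-e_{-1}).\tag{15}$$

The first three equations of the tests in (14), read in order, make the following entries vanish:
$$\begin{aligned}
&Z_{i,i},\ Z_{i,0},\ Z_{i,j}; &&Z_{j,j},\ Z_{j,0},\ Z_{j,-i};\\
&Z_{-i,-i},\ Z_{-i,0},\ Z_{-i,-j}; &&Z_{-j,-j},\ Z_{-j,0},\ Z_{-j,i}.
\end{aligned}$$
Test (15) then gives $Z_{k,0}=Z_{k,k}=Z_{-k,0}=0$ and $\tau_k=\tau_1$. The fourth equations in the first row of (14) give $Z_{-k,-k}=0$ for all $k>2b$. Those in the second row give $\tau_i=\tau_j=\tau_0$. Hence $Z\in\mathbb CI$, and the number of tests is $\binom p2-b+4b+(p-2b)=m_r$. ∎

We now pass from tests to real vectors. Define
$$\mathcal X=\{(\alpha,\gamma)\in\mathbb C^r\times\mathbb C^r:\ \alpha^\top U^t\gamma=0\text{ for }t=-1,0,1\}.$$
A pair $(\alpha_l,\gamma_l)$ belongs to $\mathcal X$ exactly when all four $\pi^l_{ij}(I)$ vanish.

**Lemma 5.** *There are real pairs $(\alpha_l,\gamma_l)\in\mathcal X$, $l\in[\![1,m]\!]$, with the following properties.*

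- *(A) If $Z$ is symmetric and $\pi^l_{ij}(Z)=0$ for all $l,i,j$, then $Z$ is a multiple of $I$.*
- *(B) If $Z\in\mathbb S^r$ commutes with $U$ and $\pi^l_{00}(Z)\ge\max\{0,\pi^l_{01}(Z),\pi^l_{10}(Z)\}$ for all $l$, then $Z$ is a multiple of $I$.*

*Proof.* **Step 1: complex pairs with (A).** Consider a test $(e_i,v\mid e_j,w)$. Without changing the two spans, we may assume that $v$ has no $e_i$-component and $w$ has no $e_j$-component. By orthogonality, $i\ne-j$, $v$ has no $e_{-j}$-component, and $w$ has no $e_{-i}$-component.

Solve $(U-\omega_iI)c=v$ and $(U-\omega_jI)c'=w$, with $c$ and $c'$ having the same supports as $v$ and $w$ in the eigenbasis. For $\epsilon\neq0$, put
$$\alpha=e_i+\epsilon c+\epsilon^2\mu\, e_{-j},\qquad\gamma=e_j+\epsilon c'+\epsilon^2\mu'e_{-i}.$$
The support conditions give $\alpha^\top U^t\gamma=\epsilon^2\theta_t$, where
$$\theta_t=\mu\,\omega_j^t+\mu'\omega_{-i}^t+c^\top U^tc'.$$
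Since $\omega_j\ne\omega_{-i}$, we can choose $\mu,\mu'$ so that $\theta_0=\theta_1=0$. Using $U^\top=U^{-1}$, we also have
$$\theta_1-(\omega_j+\omega_{-i})\theta_0+\omega_j\omega_{-i}\theta_{-1}=c^\top(I-\omega_{-i}U^{-1})w=-\omega_{-i}\,v^\top w=0.$$
So $\theta_{-1}=0$ and $(\alpha,\gamma)\in\mathcal X$.

The four equations in (A) for this pair say that the bilinear form $Z$ vanishes on
$$\operatorname{span}\{\alpha,\ \epsilon^{-1}(U-\omega_iI)\alpha\}\times\operatorname{span}\{\gamma,\ \epsilon^{-1}(U-\omega_jI)\gamma\}.$$
As $\epsilon\to0$, these generators tend to $e_i,v$ and $e_j,w$. Apply the construction to all tests of Lemma 4, and add arbitrary pairs from $\mathcal X$ if $m>m_r$. The rank of a linear system does not drop under small perturbations, and $I$ remains a solution. Hence (A) holds for small $\epsilon$.

**Step 2: real pairs with (A) are dense.** Let $\mathcal X^\circ\subset\mathcal X$ consist of the pairs for which $U^{-1}\alpha,\alpha,U\alpha$ are linearly independent. It is a vector bundle over a nonempty Zariski-open subset of $\mathbb C^r$, so it is irreducible.

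On $\mathcal X\setminus\mathcal X^\circ$, the vector $\alpha$ has $k\le2$ nonzero coordinates in the eigenbasis, and the equations for $\gamma$ have rank $k$. This set thus has dimension $r<2r-3$. Every irreducible component of $\mathcal X$ has dimension at least $2r-3$, since $\mathcal X$ is defined by three equations. Therefore $\mathcal X$, and hence $\mathcal X^m$, is irreducible.

By Step 1, some minor of order $r(r+1)/2-1$ of the system in (A) is not identically zero on $\mathcal X^m$. Around any real point of $(\mathcal X^\circ)^m$, Cramer's rule expresses three standard coordinates of each $\gamma_l$ as real rational functions of $\alpha_l$ and the other coordinates of $\gamma_l$. Over $\mathbb C$, these formulas parametrize a nonempty Zariski-open subset of $\mathcal X^m$. The minor is therefore a nonzero rational function of the parameters, and it cannot vanish on an open set of real parameters. So (A) holds on a dense subset of the real points of $(\mathcal X^\circ)^m$.

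**Step 3: property (B).** The traceless real symmetric matrices that commute with $U$ form a space $\mathcal Z$ of dimension $k=\lceil r/2\rceil-1$. On $\mathcal Z$, we have $\pi_{11}^l=\pi_{00}^l$. From a real tuple in $(\mathcal X^\circ)^m$ with (A), we can thus select at most $k$ pairs whose functions $\pi_{00},\pi_{01},\pi_{10}$ have no common zero in $\mathcal Z\setminus\{0\}$.

Form a new tuple that contains both $(\alpha,\gamma)$ and $(\alpha,-\gamma)$ for each selected pair, and fill the remaining places with real pairs from $\mathcal X^\circ$. There is room, since $2k\le r-1\le m_r$. Changing the sign of $\gamma$ reverses the three inequalities in (B), so the new tuple satisfies (B).

Because all $\pi_{ij}^l(I)$ vanish, (B) says that
$$\min_l\min\{\pi^l_{00},\ \pi^l_{00}-\pi^l_{01},\ \pi^l_{00}-\pi^l_{10}\}<0$$
on the unit sphere of $\mathcal Z$. By compactness, this persists under small real perturbations within $\mathcal X^m$. By Step 2, one such perturbation also satisfies (A). ∎

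*Proof of Theorem 3.* For $m\ge3$, the pairs of Lemma 5 form an $(r-1)$-obstruction. Indeed, $1$ is not an eigenvalue of $U$, and all slacks vanish at $(I,0,0)$, which gives O1. On $\mathcal T$,
$$\varphi_0+\psi_0=\pi_{00},\qquad s_{01}=\pi_{00}-\pi_{01},\qquad s_{10}=\pi_{00}-\pi_{10}.$$
If all slacks are nonnegative there, then $Z\in\mathbb RI$ by (B), so they all vanish. This is O2. Finally, if all slacks vanish at any point, then so do all $\pi_{ij}^l$, and $Z\in\mathbb RI$ by (A). No such $Z$ has rank between $1$ and $r-1$, so O3 holds with $W=0$.

Together with Section 8.2, this gives a $(d(m)-1)$-obstruction for every $m\ge1$, with $\rho_0=1$ when $m\ge2$. Proposition 2 provides the algorithm and statement 1. If (6) were feasible for some $\rho<\rho_0$, Theorem 2 would give a Lyapunov inequality over $\mathbb R^r$, which Proposition 2 excludes. ∎

## 9 Conclusions

For causal methods with the fixed-point encoding property, program (6) decides the existence of a quadratic Lyapunov inequality without a Slater condition. It does so for all methods with $m$ components if and only if $\dim\mathcal H\ge d(m)$.

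The methods in Theorem 3 are built for the purpose, and a particular method may need fewer dimensions. That theorem also concerns the Lyapunov inequalities of Definition 1 only, and does not assert that the constructed methods diverge in high dimension. We leave open whether $d_K(m)$ is the optimal dimension for Lyapunov inequalities on longer windows.
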